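\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymmetric Routing for OCS-based GPU Clusters with Single Leaf--Spine Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large GPU clusters are increasingly built from leaf--spine Pods joined by optical circuit switches (OCSes). Han et al.\ showed that two links between each leaf and each spine avoid routing polarization at full load. A single link doubles the size of a Pod, but their guarantee then covers only half load. Shannon's edge-coloring theorem raises this to $2/3$, which is the limit when a connection uses the same spine in both directions.

We ask what happens when the two directions may use different spines, while every circuit stays bidirectional, possibly with one direction idle. For $P$ Pods of $m$ leaves, we give a polynomial-time algorithm that finds a polarization-free logical topology at every load up to $\max\{3/4-7/m,\ 1-\sqrt{2P/m}\}$. The constant $3/4$ is optimal when $P>2m$, and the order $\sqrt{P/m}$ is optimal when $3\le P\le 2m+1$. If only $n$ leaves per Pod communicate and $P>2n$, then at load $3/4\le\rho<1$ a spine needs $(4\rho-2)n+O(1/(1-\rho))$ OCS-facing ports in the worst case. The lower bounds assume that the number of uplinks a leaf may use is even.
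\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptical} circuit switches (OCSes) now form the core layer of several data center and GPU cluster designs \cite{jupiter,leaf}. Leaves and spines are grouped into \textbf{Pods}, and the OCSes connect spines of different Pods by bidirectional circuits. If these circuits are badly distributed, several paths of one leaf must pass through the same spine and compete for its uplinks. Han et al.\ \cite{leaf} named this effect \textbf{routing polarization}.

Their remedy depends on the number $\tau$ of links between a leaf and a spine. With $\tau=2$, every leaf-level requirement can be served without polarization. With $\tau=1$, the same switches support twice as many GPUs, but the guarantee holds only if each leaf uses at most half of its uplinks \cite[Theorems 3.1 and 3.2]{leaf}. Shannon's theorem \cite{shannon} improves one half to two thirds. Three leaves in three Pods show that their integer program allows no larger constant, however large the Pods are.

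That obstruction treats the two directions of a connection as one object. Layer~2 (L2) protocols, however, only need each \emph{circuit} to be bidirectional. Packets from leaf $b$ to leaf $a$ need not retrace the path from $a$ to $b$. We call this freedom \textbf{asymmetric routing}, and we ask: \emph{how much load can single-link Pods carry if circuits are symmetric but routes are not?}

Two difficulties arise. First, a circuit that is used in one direction still occupies a whole port at both ends, and a spine has only one OCS-facing port per leaf. Second, this budget applies to every spine separately, so the extra circuits must fall on spines that other leaves of the same Pod do not use. For $P$ Pods of $m$ leaves, our contributions are as follows.

\begin{itemize}
\item For any $P$, we schedule in polynomial time every requirement of load at most $3/4-7/m$. Load $3/4$ is reached if eight leaves per Pod have no cross-Pod traffic. For $P>2m$, the constant $3/4$ is \textbf{best possible}.

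\item We also schedule every requirement of load at most $1-\sqrt{2P/m}$. For $3\le P\le 2m+1$, a headroom of $\frac1{12}\sqrt{P/m}$ is necessary. Thus a few large Pods can run at \textbf{nearly full load} with $\tau=1$.

\item We determine the port cost of loads $3/4\le\rho<1$. With $n$ communicating leaves per Pod and $P>2n$, the worst case needs between $(4\rho-2)n$ and $(4\rho-2)n+3/(1-\rho)$ OCS-facing ports per spine.
\end{itemize}

The negative results assume that the number of uplinks a leaf may use is even. As in \cite{leaf}, our results concern the logical topology, and mapping it onto individual OCSes is a separate step \cite{cross}.

\section{Background and Motivation}

\subsection{The architecture}

We use the architecture of \cite{leaf} with $\tau=1$. Each of the $P$ Pods has $H=K_{\text{leaf}}$ spines and $m=K_{\text{spine}}$ leaves, with one full-duplex link between every leaf and every spine. Each spine has $m$ OCS-facing ports. A circuit joins the $h$-th spines of two Pods, so we refer to all $h$-th spines as spine $h$.

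\subsection{The model for asymmetric routing}

\noindent\textbf{Parameters}:
\begin{itemize}
\item $L=[L_{ab}]$: the \emph{leaf-level requirement}. It is a symmetric nonnegative integer matrix that gives the number of paths needed from leaf $a$ to leaf $b$, and it vanishes inside each Pod.
\item $\Delta\le H$: an integer upper bound on the row sums of $L$.
\item $\rho=\Delta/H$: the \emph{load}. We write $d=H-\Delta$, and call $\eps=d/H=1-\rho$ the \emph{headroom}.
\end{itemize}

\noindent\textbf{Decision Variables} (nonnegative integers):
\begin{itemize}
\item $L_{abh}$: the number of paths from $a$ to $b$ on spine $h$. We write $X_{ijh}$ for its sum over $a$ in Pod $i$ and $b$ in Pod $j$.
\item $C_{ijh}$: the \emph{logical topology}, that is, the number of circuits between Pods $i$ and $j$ on spine $h$.
\end{itemize}

\noindent\textbf{Constraints}: A \emph{routing} serves the whole requirement without polarization:
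\begin{equation}\label{eq:route}
\sum_h L_{abh}=L_{ab},\quad \sum_b L_{abh}\le1,\quad \sum_a L_{abh}\le1 .
\end{equation}
The circuits must be bidirectional, carry the routing, and fit the ports:
\begin{equation}\label{eq:circ}
C_{ijh}=C_{jih}\ge X_{ijh},\qquad \sum_j C_{ijh}\le m .
\end{equation}
We call $L$ \emph{schedulable} if \eqref{eq:route} and \eqref{eq:circ} have a solution. The \emph{port demand} of a routing is
\begin{align}
u_{ih}&=\sum_j\max\{X_{ijh},X_{jih}\}\notag\\
&=\tfrac12\sum_j(X_{ijh}+X_{jih})+\tfrac12\sum_j|X_{ijh}-X_{jih}| .\label{eq:port}
\end{align}
So $L$ is schedulable exactly when some routing has $u_{ih}\le m$ for all $i$ and $h$.

\noindent\textbf{Discuss:} The program in \cite{leaf} sets $C=X$, whereas \eqref{eq:circ} lets a circuit be idle in one direction. This is the only difference. It is the same as relaxing $\sum_hL_{abh}=L_{ab}$ to $\sum_hL_{abh}\ge L_{ab}$ in their program. Indeed, on spine $h$, Pod $i$ has $m-\sum_jX_{ijh}\ge\sum_j(C_{ijh}-X_{ijh})$ free uplinks, and likewise for downlinks, so idle directions can be filled with dummy paths. Conversely, surplus paths can be deleted.

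\subsection{A motivating example}

View $L$ as a multigraph $G$ with $L_{ab}$ edges between $a$ and $b$. A symmetric routing, one with $L_{abh}=L_{bah}$, is a proper edge coloring of $G$ with $H$ colors. Such a coloring exists if $H\ge\lfloor3\Delta/2\rfloor$ \cite{shannon}. Now take three leaves in three Pods, with $\Delta/2$ edges between each two. If the routing is symmetric, or if $C=X$, each spine serves at most one edge, so $\rho\le2/3$.

For $\Delta=6$, this triangle needs nine spines under symmetric routing. Instead, \emph{rotate} one copy of the triangle: send its clockwise paths through one spine and its counterclockwise paths through another. The other six edges take six spines, so eight suffice and $\rho=3/4$. Each leaf now needs two OCS-facing ports on two spines, one port on four spines, and none on two. The average is exactly the one port per leaf that is available. Our algorithm reduces every requirement to such rotations and then evens out their cost.

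\subsection{Mathematical Preliminaries}

Our first tool is the Goldberg--Seymour conjecture, proved by Chen, Jing and Zang \cite{cjz}. Polynomial-time algorithms are given in \cite{jing,chyz}. Let $e(U)$ denote the number of edges inside a vertex set $U$.

\begin{theorem}[Goldberg--Seymour Theorem]\label{thm:gs}
Suppose that a loopless multigraph has maximum degree at most $H-1$, and that
\begin{equation}\label{eq:odd}
2e(U)\le H(|U|-1)\quad\text{whenever $|U|$ is odd.}
\end{equation}
Then it has a proper edge coloring with $H$ colors, which can be found in polynomial time.
\end{theorem}

Under this degree bound, one can also test \eqref{eq:odd} and find a violating set in polynomial time \cite{pr}. Our second tool is a variant of the iterative rounding of \cite{bf,karp,kls}. We prove the form that we need.

\begin{lemma}[Rounding Lemma]\label{lem:round}
In every column of a matrix $A$, let the positive entries sum to at most $t^+$ and the negative entries to at least $-t^-$, where $t=t^++t^->0$. Partition the columns into groups, and let $y$ have entries in $[0,1]$ and an integer sum on each group. Then one can find in polynomial time a $0/1$ vector $\hat y$ with the same group sums and with $A\hat y\le Ay+t$ in every row.
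\end{lemma}

\begin{proof}
Define the \emph{room} of a row as the largest increase that rounding the currently fractional variables could cause. If a group has $f>0$ fractional variables, their sum $\sigma$ is an integer in $[1,f-1]$. The group contributes at most $t^+(f-\sigma)+t^-\sigma\le t(f-1)$ to the total room. Hence fewer than $\sum(f-1)$ rows have room above $t$, where the sum is over these groups.

Release all other rows permanently. The changes of the fractional variables that preserve the group sums form a space of dimension $\sum(f-1)$, so some nonzero change also preserves every unreleased row. Follow it until another variable becomes integral, and repeat. A row is constant until it is released, and afterwards it grows by at most $t$.
\end{proof}

\section{Path to Asymmetric Routing}

Throughout this section $d\ge1$, and $\lambda$ is the largest odd integer not exceeding $1/\eps$. We fix a set of \emph{active} leaves that contains every leaf with a nonzero row in $L$, and take it as the vertex set of $G$. Pod $i$ has $n_i$ active leaves.

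\subsection{A Polynomial-Time Cut-and-Rotate Algorithm}

\noindent\textbf{Step 1 (Cut):} Start with an edgeless graph $G_0$ and scan the edges of $G$. Add an edge to $G_0$ if \eqref{eq:odd} remains true. Otherwise call it a \emph{cut edge}, and record a set that it would violate. Merge recorded sets that intersect. The merged sets, together with the remaining single leaves, are the \emph{cells}.

\noindent\textbf{Step 2 (Color):} Color $G_0$ by Theorem~\ref{thm:gs}. A \emph{stub} is an edge with only one end. Form $G^*$ from $G_0$ by attaching a \emph{cut stub} at each end of each cut edge, and
\[
s_x=H-\deg_G(x)\ge d
\]
\emph{idle stubs} at each active leaf $x$. Every active leaf now has degree exactly $H$. Give its stubs the colors that it is missing.

\noindent\textbf{Step 3 (Balance):} Replace this coloring by another proper $H$-coloring of $G^*$, as described in \S\ref{sec:bal}.

\noindent\textbf{Step 4 (Rotate):} For each cut edge, let $\alpha$ and $\beta$ be the colors of its two stubs. The cut edge and the $\alpha\beta$-alternating path between these stubs form a cycle. Route one direction of this cycle on spine $\alpha$ and the other on spine $\beta$. Route both directions of every remaining edge on the spine given by its color.

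\begin{lemma}\label{lem:cell}
For every proper $H$-coloring of $G^*$, the following hold.
\begin{enumerate}
\item[(i)] The stubs of a cell $U$ have distinct colors, and no edge leaving $U$ has one of these colors. Moreover, $|U|$ is odd and at most $\lambda$.
\item[(ii)] Step 4 is well defined, and each of its cycles lies in one cell. For either choice of direction on each cycle, it gives a routing. An active leaf has no path on spine $h$ if it has an idle stub of color $h$. Otherwise it has one outgoing and one incoming path there.
\end{enumerate}
\end{lemma}

\begin{proof}
Count edges in $G_0$, and call an odd set \emph{tight} if it meets \eqref{eq:odd} with equality. Single leaves are tight. Both sides of \eqref{eq:odd} are even, so a recorded set is tight when it is recorded, and it stays tight. It contains both ends of its cut edge.

We use a standard uncrossing argument. Let $U$ and $W$ be tight, with $I=U\cap W\neq\emptyset$. If $|I|$ were even, then $U\setminus I$ and $W\setminus I$ would be odd, and \eqref{eq:odd} would give
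\[
\big(e(U)-e(U\setminus I)\big)+\big(e(W)-e(W\setminus I)\big)\ge H|I| .
\]
But the left side is at most the degree sum of $I$, which is less than $H|I|$. So $|I|$ and $|U\cup W|$ are odd, and
\[
2e(U\cup W)\ge2e(U)+2e(W)-2e(I)\ge H(|U\cup W|-1).
\]
Hence $U\cup W$ is tight, and so is every cell.

(i) Each color occupies at most $(|U|-1)/2$ edges inside $U$, and tightness forces equality. Every leaf sees every color. Thus each color occurs exactly once among the stubs of $U$ and the edges leaving $U$. The cell has at least $d|U|$ stubs, so $|U|\le H/d=1/\eps$.

(ii) Let $xy$ be a cut edge in $U$, with a stub of color $\alpha$ at $x$ and a stub of color $\beta$ at $y$. The $\alpha\beta$-path that starts with the first stub ends in another stub. By (i), it cannot leave $U$, so it ends in the second stub and closes a cycle with $xy$. Different cut edges of a cell use disjoint pairs of colors, so the cycles are edge-disjoint, and each direction of each edge of $G$ is routed once.

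A leaf on this cycle sees $\alpha$ and $\beta$ only on the alternating path and its two stubs. The rotation gives it one outgoing and one incoming path on each of the two spines. Any color at a leaf that is not covered by such a cycle belongs to a symmetrically routed edge or to an idle stub.
\end{proof}

Let $z_{ih}$ be the number of idle stubs of color $h$ in Pod $i$. By Lemma~\ref{lem:cell},
\begin{equation}\label{eq:half}
\tfrac12\sum_j(X_{ijh}+X_{jih})=n_i-z_{ih}.
\end{equation}
For a leaf $x$ in a cell $U$, define
\[
\xi_{xh}=\begin{cases}
1&\text{if a cut stub of $U$ has color $h$,}\\
-1&\text{if an idle stub at $x$ has color $h$,}\\
0&\text{otherwise.}
\end{cases}
\]
Symmetrically routed edges cancel in the last term of \eqref{eq:port}. Each leaf of Pod $i$ on a cycle that uses spine $h$ adds at most one to that term. Therefore
\begin{equation}\label{eq:xi}
u_{ih}\le n_i+\sum_{x\in\text{Pod }i}\xi_{xh},
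\end{equation}
where sums over a Pod run over its active leaves.

\subsection{How to balance the spines}\label{sec:bal}

We use two recolorings. The first spreads the idle stubs of each Pod. It adapts the Euler-trail argument for nearly equitable edge colorings \cite{hdw}.

\begin{lemma}\label{lem:idle}
One can find in polynomial time a proper $H$-coloring of $G^*$ with $z_{ih}\ge\eps n_i-2$ for all $i$ and $h$.
\end{lemma}

\begin{proof}
Suppose that $z_{i\alpha}\ge z_{i\beta}+3$. The edges and stubs colored $\alpha$ or $\beta$ form cycles and \emph{chains}, where a chain ends in two stubs. Exchanging the two colors on a chain keeps the coloring proper.

Build an auxiliary multigraph, with loops allowed. It has a vertex for each Pod and for each cut stub, and an edge for each chain. An idle stub attaches its chain to its Pod, and a cut stub attaches it to the stub's own vertex. Consider the component of Pod $i$. If it has vertices of odd degree, split its edges into open trails whose ends are these vertices, each used once. Otherwise take a closed Euler trail starting at $i$.

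Follow each trail. Whenever it passes through a Pod, exchange the colors on the next chain if needed, so that the entering and leaving stubs have different colors. Now $|z_{j\alpha}-z_{j\beta}|\le1$ for every Pod $j$ of the component, except that the difference may be $2$ at $i$. Each sum $z_{j\alpha}+z_{j\beta}$ is unchanged, so the integer $\sum_{j,h}z_{jh}^2\le PHm^2$ strictly decreases.

When the process stops, the numbers $z_{ih}$ of a Pod differ by at most $2$. Their average is at least $dn_i/H=\eps n_i$.
\end{proof}

The second recoloring works inside the cells. Let $S_U$ be the set of stub colors of a cell $U$, and let $r_U$ be its number of cut stubs. Put $N_U=|S_U|=r_U+\sum_{x\in U}s_x\le H$. By Lemma~\ref{lem:cell}(i), we may permute $S_U$ on the stubs and inner edges of $U$, independently in each cell. This realizes any bijection between $S_U$ and the stubs of $U$. Under a uniformly random bijection, the mean of $\xi_{xh}$ is
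\[
\bar\xi_{xh}=\begin{cases}(r_U-s_x)/N_U&\text{if }h\in S_U,\\0&\text{otherwise.}\end{cases}
\]
If $|U|\ge3$, then $r_U-s_x\le N_U-4d$. If $|U|=1$, then $r_U=0$ and $N_U=s_x$. Since $N_U\le H$, we obtain
\begin{equation}\label{eq:mean}
\bar\xi_{xh}\le\max\{1-4\eps,\,-1\}\quad\text{for }x\in U,\ h\in S_U .
\end{equation}
This inequality is the source of the constant $3/4$.

\begin{lemma}\label{lem:perm}
One can choose the bijections in polynomial time so that, for all $i$ and $h$,
\begin{equation}\label{eq:main}
u_{ih}\le n_i+\sum_{x\in\text{Pod }i}\bar\xi_{xh}+3\lambda-1 .
\end{equation}
\end{lemma}

\begin{proof}
We fix the bijections in rounds. Let $\Phi_{ih}$ be the expectation of $\sum_{x\in\text{Pod }i}\xi_{xh}$ under uniformly random bijections, conditioned on the decisions made so far. Initially $\Phi_{ih}=\sum_{x\in\text{Pod }i}\bar\xi_{xh}$.

In each round, a cell selects a prescribed number of its undecided colors. Let $\hat y_{Uh}$ indicate that $U$ selects $h$, and let the variables of a cell form a group. The new $\Phi$ is an affine function of $\hat y$, given below. At the uniform fractional selection, this function equals the old $\Phi$. We apply Lemma~\ref{lem:round} to its linear part.

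\emph{Round $0$.} Each cell selects the $r_U$ colors of its cut stubs. For $x\in U$ and $h\in S_U$, the conditional mean of $\xi_{xh}$ becomes
\[
\hat y_{Uh}-(1-\hat y_{Uh})\frac{s_x}{N_U-r_U}.
\]
The coefficients of $\hat y_{Uh}$ are positive and sum to $|U|+1$ over $x\in U$. So every $\Phi_{ih}$ grows by at most $\lambda+1$.

\emph{Round $k$, for $1\le k\le\lambda-1$.} Each cell $U=\{x_1,\dots,x_{|U|}\}$ with $|U|>k$ selects the $s_{x_k}$ colors of the idle stubs at $x_k$. For an undecided color $h$, the conditional mean of $\xi_{x_kh}$ becomes $-\hat y_{Uh}$. For $l>k$, that of $\xi_{x_lh}$ becomes
\[
-(1-\hat y_{Uh})\frac{s_{x_l}}{\sum_{q>k}s_{x_q}} .
\]
All other means are unchanged. Here $t^+=t^-=1$, so every $\Phi_{ih}$ grows by at most $2$.

The remaining colors go to the last leaf of each cell, and $\xi$ is now determined. The total growth is at most $\lambda+1+2(\lambda-1)=3\lambda-1$. Inequality \eqref{eq:xi} completes the proof.
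\end{proof}

\subsection{How much load can be scheduled}

Step 1 makes one test per edge, and Step 2 computes one edge coloring. The remaining work consists of Lemma~\ref{lem:idle} and at most $\lambda\le H$ uses of Lemma~\ref{lem:round}. Hence the routings in the next three theorems are found in time polynomial in $P$, $m$ and $H$.

\begin{theorem}\label{thm:ports}
Let $3/4\le\rho<1$, and let at most $n$ leaves of each Pod have a nonzero row in $L$. For any $P$, there is a routing with
\[
u_{ih}\le(4\rho-2)n+3\lambda-1\quad\text{for all }i,h,
\]
where $\lambda\le1/(1-\rho)$.
\end{theorem}

\begin{proof}
Let the leaves with nonzero rows be active. Since $1-4\eps\ge0$, inequality \eqref{eq:mean} gives $\bar\xi_{xh}\le1-4\eps$ for all $x$ and $h$. Now apply \eqref{eq:main}, and note that $2-4\eps=4\rho-2$.
\end{proof}

At $\rho=1$, the bound $2n$ holds with no additive term. K\H{o}nig's bipartite edge-coloring theorem solves \eqref{eq:route}, and $u_{ih}\le\sum_j(X_{ijh}+X_{jih})\le2n$.

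\begin{theorem}\label{thm:34}
For any $P$, the requirement $L$ is schedulable in each of the following cases:
\begin{enumerate}
\item[(a)] $\rho\le3/4$, and at least eight leaves of each Pod have a zero row;
\item[(b)] $\rho\le3/4-7/m$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\eps\ge1/4$. Thus $\lambda\le3$, and $\bar\xi_{xh}\le0$ for all $x$ and $h$.

(a) Let the leaves with nonzero rows be active. By \eqref{eq:main}, $u_{ih}\le(m-8)+8=m$.

(b) Let all leaves be active. If $\eps>1/3$, every cell is a single leaf. Then there are no cut edges, and \eqref{eq:xi} gives $u_{ih}\le m$.

Otherwise, start from the coloring of Lemma~\ref{lem:idle}. In each Pod, at least $\eps m-2\ge m/4+5$ leaves have an idle stub of color $h$. The cell $U$ of each such leaf $x$ has $h\in S_U$, so $\bar\xi_{xh}\le1-4\eps\le-28/m$. Hence $\sum_{x\in\text{Pod }i}\bar\xi_{xh}<-7$. Applying Lemma~\ref{lem:perm} to this coloring gives $u_{ih}<m+1$, and $u_{ih}$ is an integer.
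\end{proof}

So far the directions of the rotations were arbitrary. When Pods are few, many cycles cross the same pair of Pods, and opposite crossings can share a circuit.

\begin{theorem}\label{thm:few}
If $\rho\le1-\sqrt{2P/m}$, then $L$ is schedulable.
\end{theorem}

\begin{proof}
Let all leaves be active, and use the coloring of Lemma~\ref{lem:idle}. Give each cycle of Step 4 a group of two variables with sum one, one variable for each choice of direction. The vector $(X_{ijh})$ is an affine function of these variables. A cycle has at most $\lambda$ edges and so contributes at most $2\lambda$ paths. Thus $t^+=2\lambda$ and $t^-=0$.

The sum $X_{ijh}+X_{jih}$ does not depend on the directions, and its two terms are equal when all variables are $1/2$. Lemma~\ref{lem:round} therefore gives directions with
\[
X_{ijh}\le\tfrac12(X_{ijh}+X_{jih})+2\lambda
\]
for all ordered pairs $i\ne j$ and all $h$. By \eqref{eq:half},
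\begin{align*}
u_{ih}&\le m-z_{ih}+2\lambda(P-1)\\
&\le m-\eps m+2+2(P-1)/\eps\\
&\le m-\eps m+2P/\eps .
\end{align*}
This is at most $m$, because $\eps^2\ge2P/m$.
\end{proof}

\section{Worst-Case Analysis}

We now give requirements that match these bounds. They consist of odd rings of leaves, each of which winds around three Pods one or more times.

\begin{lemma}\label{lem:low}
Let $\Delta$ be even, $w\ge1$ odd, $k\ge1$, $P\ge2k+1$ and $kw\le n\le m$. There is a requirement with row sums at most $\Delta$, and at most $n$ nonzero rows per Pod, for which every routing satisfies
\[
\max_{i,h}u_{ih}\ge\rho n+\kappa w(1-3w\eps),\qquad\kappa=k-\tfrac12 .
\]
If $kw=n$, this also holds with $\kappa=k$.
\end{lemma}

\begin{proof}
Number the Pods from $0$. For $c=1,\dots,k$, take a ring of $3w$ new leaves that visits Pods $0$, $2c-1$ and $2c$ in this order $w$ times. Join consecutive leaves by $\Delta/2$ edges. Take $n-kw$ further leaves of Pod $0$, and join each by $\Delta$ edges to its own new leaf of Pod $1$.

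A ring requires $3w(H-d)$ paths, and a spine carries at most $3w$ of them. So at least $H-3wd$ spines carry exactly $3w$. On such a spine, the paths form a permutation that moves each leaf of the ring to a neighbor. The ring is odd, so this permutation cannot consist of transpositions, and it must be a rotation.

On that spine, therefore, $|X_{0jh}-X_{j0h}|=w$ for $j=2c-1$ and $j=2c$, provided that no other traffic joins Pods $0$ and $j$. This proviso can fail only when $j=1$ and $kw<n$. At least $2\kappa$ values of $j$ remain. Summing \eqref{eq:port} over $h$ gives
\[
\sum_hu_{0h}\ge n\Delta+\kappa w(H-3wd).
\]
Divide by $H$.
\end{proof}

\begin{theorem}\label{thm:low}
Let $\Delta$ be even, and consider requirements with row sums at most $\Delta=\rho H$.
\begin{enumerate}
\item[(a)] If $1\le n\le m$ and $P>2n$, some requirement with at most $n$ nonzero rows per Pod forces $\max_{i,h}u_{ih}\ge(4\rho-2)n$.
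\item[(b)] If $P>2m$ and $\rho>3/4$, some requirement is not schedulable.
\item[(c)] If $3\le P\le2m+1$ and $\rho>1-\frac1{12}\sqrt{P/m}$, some requirement is not schedulable.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $w=1$ and $\kappa=k=n$ in Lemma~\ref{lem:low}. Part (b) is the case $n=m$.

For (c), let $n=m$, $k=\lfloor(P-1)/2\rfloor\le m$ and $\kappa=k-\frac12\ge P/8$. Put $R=\sqrt{m/\kappa}>1$, and let $w$ be the largest odd integer not exceeding $R$. Then $1/3\le w/R\le1$. We also have $kw\le m$. This is clear if $w=1$, and otherwise $m\ge\kappa w^2\ge3\kappa w\ge kw$.

If the requirement of Lemma~\ref{lem:low} is schedulable, then $\eps m\ge\kappa w(1-3w\eps)$. Since $1/v+3v\le4$ for $v\in[1/3,1]$, it follows that
\[
\eps\ge\frac{w}{R^2+3w^2}\ge\frac1{4R}\ge\sqrt{\frac{P}{128m}}\ge\frac1{12}\sqrt{\frac Pm}. \qedhere
\]
\end{proof}

\noindent\textbf{Remark: Other odd values of $\tau$.}
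Let $\tau$ be odd. A Pod then has $H=K_{\text{leaf}}/\tau$ spines and $m=K_{\text{spine}}/\tau$ leaves, and the capacities $1$ and $m$ in \eqref{eq:route} and \eqref{eq:circ} become $\tau$ and $\tau m$. Let $\Delta=\tau H-d$ be even, with $0\le d\le H$. Then Theorems~\ref{thm:34}, \ref{thm:few} and \ref{thm:low}(b,c) hold with $1-d/H$ in place of $\rho$.

For the positive results, Petersen's $2$-factor theorem splits $G$ into $\Delta/2$ subgraphs of maximum degree at most two. Route $(\tau-1)/2$ of them symmetrically on each spine. This leaves one link per leaf and $m$ ports on every spine, and the remaining requirement has degree at most $H-d$.

For the negative results, use the same rings. At least $H-3wd$ spines carry $3w\tau$ paths of a given ring. On such a spine, every leaf of the ring sends and receives $\tau$ paths, so the net flow $f$ between consecutive leaves is constant. It is odd, since $3wf\equiv3w\tau\pmod 2$. The imbalances are thus again at least $w$, and schedulability again implies $\eps m\ge\kappa w(1-3w\eps)$ with $\eps=d/H$.

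In particular, for $P>2m$, the largest guaranteed value of $\Delta/K_{\text{leaf}}$ tends to $1-1/(4\tau)$ as $m$ and $H$ grow. Under symmetric routing the limit is $1-1/(3\tau)$ \cite{aah}.

\section{Related Work}

\subsection{Designing OCS-based GPU clusters}

The closest work is \cite{leaf}, from which we take the architecture, the leaf-level model and the triangle obstruction. That paper states its L2 constraint per pair of Pods, but its algorithms all produce symmetric routings. Our question comes from the gap between the two.

Cross Wiring \cite{cross} changes how ports are cabled to OCSes, so that every symmetric logical topology within the port budget can be realized. It can be applied to each spine index to realize our topologies. LACE \cite{lace} serves asymmetric traffic by allocating transmit and receive lanes separately, which needs support from the link and transport layers. In our setting both the requirement and the circuits are symmetric. Routing the two directions separately is common in electrical Clos networks, where it costs no extra ports. We know of no earlier analysis of its worst-case port cost over bidirectional circuits.

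\subsection{Edge coloring and rounding}

The theorems of K\H{o}nig and Shannon describe the two extremes of our problem, with no symmetry and with full symmetry. Aboulker, Aubian and Huang \cite{aah} treat the symmetric case for odd $\tau$. Tight odd sets and alternating chains are classical tools in edge coloring \cite{book}. We use Theorem~\ref{thm:gs} as a black box, and when $d\ge\sqrt{\Delta/2}$ the earlier result of Chen, Yu and Zang \cite{cyz} can replace it. The rounding method is due to Beck and Fiala \cite{bf}, with a one-sided form in \cite{karp} and a matroid form in \cite{kls}. What we add is the conversion of uncolorable edges into rotations whose spines can be chosen cell by cell, together with the resulting port bounds and their matching examples.

\section{Discussion}

\noindent\textbf{Finite switch sizes:} For $H=m=64$, the guarantee of \cite{leaf} allows $32$ uplinks per leaf, and Shannon's theorem allows $43$. Theorem~\ref{thm:34}(a) allows $48$ if at most $56$ leaves per Pod have cross-Pod traffic. For $H=m=256$ with all leaves communicating, Shannon's theorem allows $171$ and Theorem~\ref{thm:34}(b) allows $185$. With four such Pods, Theorem~\ref{thm:few} allows $210$. These are worst-case guarantees, and we have not measured training throughput.

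\noindent\textbf{What remains open:} Theorem~\ref{thm:34}(b) exceeds $2/3$ only for $m>84$. Some dependence on $m$ is unavoidable, since for $m=1$ the triangle still forces $\rho\le2/3$, but we do not know the best correction term. Theorem~\ref{thm:few} exceeds $3/4$ only for $m>32P$, and we have not determined the best constant in front of $\sqrt{P/m}$.

\section{Conclusion}

We studied OCS-based GPU clusters with single leaf--spine links in which circuits are bidirectional but routes may be asymmetric. For large switches and $P>2m$, the guaranteed polarization-free load rises from $2/3$ to $3/4$, and no further. For $3\le P\le2m+1$, the necessary headroom is of order $\sqrt{P/m}$, up to rounding the number of uplinks. One polynomial-time scheme attains both bounds.

\end{document}
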